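# The Shortest Critical Path over All Tiled Algorithms. Application to Cholesky Factorization and Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variants of a tiled algorithm are usually ranked by computing their critical paths one at a time. We determine how short this path can be for a symmetric positive definite matrix of $t\times t$ tiles. The minimum is over all exact algorithms that are built from the kernels of Cholesky inversion and tile additions, use the same task graph for every tile size, and have unlimited buffers. With equal task weights, it is exactly $3t-2$ for the factorization and $3t$ for the inversion. With flops-based weights, where additions are negligible, it is $3t+O(\log t)$ for both, whereas the best known variants need $9t+O(1)$. We also obtain an inversion algorithm with asymptotically the classical flop count that runs in time $(1+o(1))\max(3t^3/p,\,3t)$ on $p$ cores, uniformly in $p$. Rounding errors and data transfers are not modeled.

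## 1. Introduction

A tiled algorithm views a matrix of order $n=tb$ as $t\times t$ tiles of size $b\times b$ and calls sequential BLAS and LAPACK kernels on them [1]. These tasks form a directed acyclic graph (DAG). Its heaviest path, the critical path, gives the execution time on unlimited cores.

Following [2], Bouwmeester and Langou [3] proposed to rank algorithmic variants by this length. They computed it for the known variants of the Cholesky factorization and inversion of a symmetric positive definite (SPD) matrix $A$. With equal weights, their best values are $3t-2$ and $3t+2$. With flops-based weights, they are $9t-10$ and $9t+1$. Later work studied the scheduling of the standard Cholesky DAG [4, 5, 6] and the synchronization cost of the classical dependency graphs [7].

These results concern given DAGs. They leave open whether a different mathematical derivation could give a better one. To settle this, we must first say what counts as a variant.

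For a given $t$, a *tiled algorithm* is a finite list of tasks that depends neither on $b$ nor on the data. A task reads tiles of $A$, the identity tile or earlier results, any of which may be transposed. It writes a new tile, so there are no write-after-read dependencies. The tasks are:

- POTRF, which returns the lower Cholesky factor of an SPD tile;
- TRTRI, which returns $L^{-1}$, and TRSM, which returns $L^{-1}B$ or $BL^{-1}$, for a nonsingular triangular tile $L$ of declared shape (lower or upper);
- the *products* GEMM, SYRK, TRMM and LAUUM;
- the *linear tasks*, which return a real linear combination of two tiles, or the lower, upper or diagonal part of a tile.

The BLAS calls carry their usual scalar factors. The number of tasks is unrestricted, so recomputation and Strassen-like formulas are allowed.

The algorithm is *valid* at $A$ if all operands are of the required kind and the output is exact. It is *always valid* if it is valid at every SPD matrix for every $b$.

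Table 1 gives the weights of [3]. We extend them to linear tasks, whose $O(b^2)$ flops are of lower order.

| | POTRF, TRTRI, LAUUM | TRSM, TRMM, SYRK | GEMM | linear |
|---|---|---|---|---|
| Tasks | 1 | 1 | 1 | 1 |
| Flops (unit $b^3/3$) | 1 | 3 | 6 | 0 |

*Table 1: The two sets of weights.*

**Theorem 1.** *Among always valid tiled algorithms, the shortest tasks-based critical path is exactly $3t-2$ for the Cholesky factorization and exactly $3t$ for the inversion.*

**Theorem 2.** *Let POTRF, TRTRI and LAUUM have fixed positive weights $\alpha,\beta,\gamma$, and put $\kappa=\alpha+\beta+\gamma$. Suppose that every product weighs at least $\gamma$, TRSM weighs at least $\beta+\gamma$, and linear tasks weigh zero. Among always valid tiled algorithms, the shortest critical path is $\kappa t+O(\log t)$ for both problems. It is at least $\kappa t$ for the inversion and at least $\kappa t-\beta-\gamma$ for the factorization. For the flops-based weights, $\kappa=3$.*

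Thus inverting $A$ takes asymptotically as long as inverting $t$ tiles in succession. In contrast to the known variants, the weights of TRSM, TRMM, SYRK and GEMM do not affect the leading term.

**Theorem 3.** *With flops-based weights and no communication costs, there are always valid inversion algorithms of total weight $3t^3+O(t^{5/2})$ that can be scheduled on any number $p$ of identical cores in time*
$$(1+\eta_t)\max(3t^3/p,\;3t),$$
*where $\eta_t\to0$ as $t\to\infty$ and $\eta_t$ does not depend on $p$.*

| | Tasks, best in [3] | Tasks, optimum | Flops, best in [3] | Flops, optimum |
|---|---|---|---|---|
| Factorization | $3t-2$ | $3t-2$ | $9t-10$ | $3t+O(\log t)$ |
| Inversion | $3t+2$ | $3t$ | $9t+1$ | $3t+O(\log t)$ |

*Table 2: Critical path lengths. The counts of [3] include write-after-read dependencies or the cost of copies.*

Our lower bounds rest on Reutenauer's theorem on nested inversions of noncommuting variables [8]. Hrubeš and Wigderson [9] used it to prove an exponential formula-size bound, and hence a linear depth bound, for the noncommutative matrix inverse. Their model has no symmetry, transposition or Cholesky kernel. We handle these features by a degeneration of the input. A grading inside each tile then shows that the weights $\alpha$, $\beta$ and $\gamma$ add up. Some condition on the tile size is necessary, since for $b=1$ Csanky's algorithm [10] has depth $O(\log^2t)$.

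Section 2 proves the lower bounds. Sections 3 and 4 give the matching algorithms. The algorithm of Section 4 has a very large number of tasks. Section 5 achieves the same bound with $O(t^3\log t)$ tasks, at the price of breakdown on a set of measure zero. Section 6 treats a limited number of cores.

## 2. Analysis of an arbitrary tiled algorithm - lower bound

Call an algorithm *locally valid* if there is a real $t\times t$ SPD matrix $A_0$ such that, for every $b$, the algorithm is valid at all symmetric matrices near $A_0\otimes I_b$. An always valid algorithm is locally valid.

**Proposition 4.** *Let $\alpha,\beta,\gamma>0$. Suppose that all weights are nonnegative, POTRF weighs at least $\alpha$, TRTRI at least $\beta$, and every product at least $\gamma$. Assume also one of the following:*

- *(F) TRSM weighs at least $\beta+\gamma$.*
- *(T) TRSM weighs at least $\max(\beta,\gamma)$, and linear tasks weigh at least $\gamma$.*

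*Then a locally valid algorithm that returns a diagonal tile of $A^{-1}$ has critical path at least $(\alpha+\beta+\gamma)t$. One that returns the last diagonal tile of the Cholesky factor has critical path at least $(\alpha+\beta+\gamma)t-\beta-\gamma$.*

With $\alpha=\beta=\gamma=1$, the flops-based weights satisfy (F) and the tasks-based weights satisfy (T).

We may lower every weight to its stated minimum. The second assertion then follows from the first by appending a TRTRI and a LAUUM, because $(A^{-1})_{tt}=L_{tt}^{-T}L_{tt}^{-1}$.

We may also assume that $\alpha,\beta,\gamma$ are integers. The general case follows by multiplying them by a large number, rounding down and passing to the limit. We set $m=\alpha+\beta+\gamma$.

### 2.1. Inversion height

Let $x=(x_{uv})$ be an $N\times N$ matrix of noncommuting variables. Inside the algebra of real formal power series in these variables, let $H_0$ be the polynomials. Let $H_{h+1}$ be the algebra generated by $H_h$ and the inverses of its elements with nonzero constant term. We say that a matrix lies in $H_h$ if all its entries do.

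Reutenauer's theorem [8, Theorem 2.1] states that every rational expression for an entry of $x^{-1}$ in the free skew field has at least $N$ nested inversions. We use the following consequence.

**Lemma 5.** *If $C$ is a real $N\times N$ SPD matrix, no entry of $(C+x)^{-1}$ lies in $H_{N-1}$.*

*Proof.* Gaussian elimination gives an expression for the entry that is defined at $x=0$. Membership in $H_{N-1}$ would give a second such expression, with the same series and fewer than $N$ nested inversions. The two agree on tuples of matrices near zero, of every size. They therefore agree on all tuples where both are defined, which is equality in the free skew field (see [9]). Replacing $x$ by $x-C$ contradicts Reutenauer's theorem. ∎

### 2.2. From tiles to series

We take $N=mt$ and index $x$ by pairs $u=(I,a)$, where $I$ is a tile index and $1\le a\le m$. Let $C=A_0\otimes I_m$.

Split $\{1,\dots,m\}$ into $r=\alpha+\gamma+1$ consecutive *groups*. The first $r-1$ are singletons and the last has $\beta$ elements. The *blocks* of an $m\times m$ matrix refer to this partition.

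For $\ell\ge0$, we run the algorithm with $b=m(\ell+1)$. The rows of a tile are labeled $(a,s)$, where $0\le s\le\ell$ is the *level*. They are ordered first by the group of $a$, then by $s$, then by $a$.

Choose arbitrary strictly lower triangular real matrices $X_{uv}$ of order $\ell+1$. Define the symmetric input $A(\varepsilon)$ by
$$A(\varepsilon)_{(u,s),(v,s')}=\begin{cases}\varepsilon^{s-s'}(X_{uv})_{ss'}&s>s',\\ C_{uv}&s=s',\\ \varepsilon^{s'-s}(X_{vu})_{s's}&s<s'.\end{cases}$$
Since $A(0)=A_0\otimes I_b$, the algorithm is valid for small $\varepsilon$.

Let $\mathcal A$ be the set of tiles $Y(\varepsilon)$, analytic near $0$, such that $Y(0)=cI$ for some scalar $c$ and every entry between levels $s$ and $s'$ is $O(\varepsilon^{|s-s'|})$. This set contains the input tiles. It is closed under transposition and linear tasks, and under products by the triangle inequality. It is closed under inversion when $c\neq0$, by the Neumann series.

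It is also closed under POTRF when $c>0$. Indeed, the factor $L$ is analytic with $L(0)=\sqrt c\,I$, and the orders of its entries follow column by column from
$$L_{ij}=\Big(Y_{ij}-\sum_{k<j}L_{ik}L_{jk}\Big)\Big/L_{jj}.$$
Hence every tile of the algorithm lies in $\mathcal A$. Its scalar $c$ is its value in the run on $A_0$ with $b=1$, so $c$ does not depend on $\ell$ or $X$.

Let $\Delta$ be diagonal, with entry $\varepsilon^s$ in the rows of level $s$. The map
$$\rho(Y)=\lim_{\varepsilon\to0}\Delta^{-1}Y(\varepsilon)\Delta$$
is an algebra homomorphism on $\mathcal A$. It keeps the coefficient of $\varepsilon^{s-s'}$ when $s\ge s'$ and gives zero when $s<s'$.

We view $\rho(Y)$ as an $m\times m$ array of matrices of order $\ell+1$. Our ordering of the rows has the following consequence:

$(\ast)$ The image under $\rho$ of the lower part of $Y$ is the block lower part of $\rho(Y)$, diagonal blocks included. The image of the upper part is the strictly block upper part of $\rho(Y)$ plus $cI$. The image of the diagonal part is $cI$.

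Any series can be evaluated at $X$, since long products vanish. These evaluations determine the series. To read the coefficient of a word of length $\ell$, put a $1$ in position $(\ell-i+1,\ell-i)$ of the matrix assigned to its $i$-th letter, for each $i$, and zeros elsewhere. The coefficient is then the $(\ell,0)$ entry of the value.

**Lemma 6.** *For every tile $Y$ of the algorithm, and every transpose of one, there is a unique $m\times m$ matrix of series $\hat Y$ such that $\rho(Y)=\hat Y(X)$ for all $\ell$ and $X$. Its constant term is $cI$. If $Y$ is lower triangular, $\hat Y$ is block lower triangular. If $Y$ is upper triangular, $\hat Y$ is block upper triangular with diagonal blocks $cI$.*

Here and below, a property such as "triangular" or "symmetric" means that it holds for all $\ell$, all $X$ and all small $\varepsilon$.

*Proof.* Uniqueness was just shown. The constant term is found by taking $X=0$, and the triangular forms follow from $(\ast)$.

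We prove existence by induction. The input tiles correspond to the $m\times m$ submatrices of $C+x$. Sums, products and inverses are respected by $\rho$, and extraction of a part is covered by $(\ast)$.

It remains to treat POTRF. Let $S=LL^T$ and $U=L^T$. Define block triangular matrices by $\hat U_{ii}=\sqrt c\,I$ and
$$
\begin{aligned}
\hat L_{ij}&=c^{-1/2}\Big(\hat S_{ij}-\sum_{k<j}\hat L_{ik}\hat U_{kj}\Big)&&(i\ge j),\\
\hat U_{ij}&=\hat L_{ii}^{-1}\Big(\hat S_{ij}-\sum_{k<i}\hat L_{ik}\hat U_{kj}\Big)&&(i<j).
\end{aligned}\tag{1}
$$
The inverses exist because $\hat L_{ii}$ has constant term $\sqrt c\,I$. By $(\ast)$, both $\hat L(X)\hat U(X)$ and $\rho(L)\rho(U)$ are block LU factorizations of the nonsingular matrix $\rho(S)$ in which the upper factor has diagonal blocks $\sqrt c\,I$. Such a factorization is unique, so the factors coincide. ∎

### 2.3. Growth of the height along the DAG

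Put $\phi(i)=\max(0,i-1-\alpha)$ for $1\le i\le r$, so that $\phi(1)=0$ and $\phi(r)=\gamma$. We call a tile $Y$

- *$\tau$-bounded* if $\hat Y$ lies in $H_{\tau+\gamma}$;
- *$\tau$-graded* if each block $\hat Y_{ij}$ lies in $H_{\tau+\phi(\max(i,j))}$.

**Lemma 7.**

*(a) A $\tau$-graded tile is $\tau$-bounded, and a $\tau$-bounded tile is $(\tau+\gamma)$-graded. Linear tasks preserve each of the two properties, and products preserve $\tau$-boundedness.*

*(b) If an SPD tile $S$ is $\tau$-graded, its Cholesky factor $L$ and the transpose $L^T$ are $(\tau+\alpha)$-graded.*

*(c) If a nonsingular lower triangular tile $L$ is $\tau$-graded, then $L^{-1}$ is $(\tau+\beta)$-graded.*

*(d) If a nonsingular upper triangular tile $U$ is $\tau$-graded, or $\tau$-bounded, then so is $U^{-1}$.*

*Proof.* Part (a) follows from the definitions and $(\ast)$.

For (b), we show by induction along (1) that block $(i,j)$ of either factor lies in $H_{\tau+\max(i,j)-1}$. The block $\hat S_{ij}$ lies there because $\phi(i)\le i-1$. The only inverse in (1) is $\hat L_{ii}^{-1}$ with $i<j\le r$. That block is $1\times1$ and lies in $H_{\tau+i-1}$, so its inverse lies in $H_{\tau+i}\subseteq H_{\tau+j-1}$. This completes the induction, and (b) follows from $i-1\le\alpha+\phi(i)$.

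For (c), the block $\hat L_{ii}$ has order at most $\beta$ and constant term $cI$ with $c\ne0$. Gaussian elimination inverts it with at most $\beta$ nested inversions, so its inverse lies in $H_{\tau+\beta+\phi(i)}$. For $i\ge j$, block $(i,j)$ of $\hat L^{-1}$ is a polynomial in the blocks of $\hat L$ with indices at most $i$ and the inverses of the diagonal blocks among them.

Part (d) follows in the same way. No new inversion is needed, since the diagonal blocks of $\hat U$ are constant. ∎

*Proof of Proposition 4.* Execute every task as early as possible. In this proof the tiles available at a given time include the transposes. The inputs are $0$-graded.

*Case (F).* We claim that every tile available at time $\tau$ is $\tau$-graded. Lemma 7 gives the induction step directly for all tasks except TRSM. The result of a TRSM started at time $\tau$ is a product of two $(\tau+\beta)$-bounded tiles, and so is its transpose. Both are therefore $(\tau+\beta+\gamma)$-graded.

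*Case (T).* We claim that every tile available at time $\tau$ is $\tau$-bounded, and is $\tau$-graded if it is symmetric or lower triangular. Consider a task started at time $\tau$. Products and linear tasks are covered by (a), and POTRF by (b). For TRTRI and TRSM, we may transpose the call so that the triangular operand $L$ is lower triangular. It is then $\tau$-graded.

For TRTRI, $L^{-1}$ is $(\tau+\beta)$-graded by (c), and $L^{-T}$ is $\tau$-bounded by (d). If $L^{-T}$ is symmetric or lower triangular, it equals $L^{-1}$.

For TRSM, let $Y=L^{-1}B$ or $Y=BL^{-1}$. Then $Y$ is $(\tau+\beta)$-bounded. The tile $Y^T$ is a product of the $\tau$-bounded tiles $B^T$ and $L^{-T}$, so it is $(\tau+\gamma)$-graded. This also settles the case where $Y$ is symmetric.

If $Y$ is lower triangular, so is $B$. For $i\ge j$, the block $\hat Y_{ij}$ then involves only blocks of $\hat L^{-1}$ with indices at most $i$. It lies in $H_h$ with
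$$h=\max\big(\tau+\gamma,\ \tau+\beta+\phi(i)\big)\le\tau+\max(\beta,\gamma)+\phi(i).$$
This proves the claim.

In both cases, let the output $Y$ be available at time $\tau$. It is symmetric, hence $\tau$-graded, so $\hat Y_{11}\in H_\tau$. Conjugating every tile by $\Delta$ and letting $\varepsilon\to0$ sends $A(\varepsilon)$ to $(C+x)(X)$, and therefore sends $A(\varepsilon)^{-1}$ to the inverse of that matrix. Thus $\hat Y_{11}$ is an entry of $(C+x)^{-1}$. Lemma 5 gives $\tau\ge N=mt$. ∎

## 3. Analysis of inversion by sweeping - TILE_SWEEP

We use the symmetric form of the classical sweep operator [11]. See [12] for one-sweep SPD inversion algorithms.

Let $G$ be symmetric, $P$ a set of tile indices and $Q$ its complement. Sweeping $P$ means computing $W=G_{QP}G_{PP}^{-1}$ and performing simultaneously
$$G_{QQ}\leftarrow G_{QQ}-WG_{PQ},\qquad G_{QP}\leftarrow W,\qquad G_{PP}\leftarrow-G_{PP}^{-1},\tag{2}$$
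while keeping $G$ symmetric. Starting from $G=A$, the unswept part is always a Schur complement of $A$, hence SPD. Once every index has been swept, $G=-A^{-1}$.

TILE_SWEEP takes $P=\{k\}$ for $k=1,\dots,t$. Each sweep has three layers of independent tasks, in which $i,j\ne k$:

1. Compute $L=\mathrm{chol}(G_{kk})$ (POTRF).
2. Compute $T=L^{-1}$ (TRTRI) and $V_i=G_{ik}L^{-T}$ (TRSM).
3. Compute $G_{ij}-V_iV_j^T$ (GEMM or SYRK), $V_iT$ (TRMM) and $T^TT$ (LAUUM).

Tiles whose two indices have been swept are stored with the opposite sign, which the scalar factors of the BLAS calls absorb. The algorithm thus returns $A^{-1}$ with a critical path of $3t$ tasks.

The standard tiled Cholesky factorization has a critical path of $3t-2$ tasks [3]. Together with case (T) of Proposition 4, this proves Theorem 1. ∎

## 4. Analysis of inversion by polarization - TILE_POLAR

In Sections 4 and 5 the weights are those of Theorem 2. We use two facts.

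- Any number of available SPD tiles can be inverted in time $\kappa$, by POTRF, TRTRI and LAUUM. We call this a *round*.
- A polynomial of degree $d$ in available tiles can be evaluated with $\lceil\log_2d\rceil$ layers of GEMMs, by forming each monomial along a binary tree and adding.

Elimination pays for products between consecutive pivots. We will move these products before the first round or after the last one.

### 4.1. The recursion

Let $B$ be SPD with $k\times k$ tiles. For a column $y$ of $k$ tiles, put $q(y)=y^TB^{-1}y$. Let $e_l$ be the column with the identity in position $l$ and zeros elsewhere.

Suppose that $y_l=I$. Let $E$ have the $k-1$ tile columns $e_i-e_ly_i^T$, $i\ne l$, and put
$$B'=E^TBE,\qquad v'=E^TBe_l.$$
The matrix $T=[E,\ e_l]$ is nonsingular, and $T^Ty$ is the last unit column. Block inversion of the SPD matrix $T^TBT$ gives
$$q(y)=\big(B_{ll}-v'^TB'^{-1}v'\big)^{-1},\qquad B^{-1}y=\big(e_l-EB'^{-1}v'\big)\,q(y).\tag{3}$$
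Both $B'$ and the tile inverted in (3) are SPD.

Now let $v$ be any column and $k\ge3$. For a set $J$ of one or two indices, let $v_J$ be $v$ with the tiles outside $J$ set to zero. Choose an index $l=l(J)\notin J$. Since $q$ is quadratic,
$$
\begin{aligned}
q(v)&=\sum_{|J|=2}q(v_J)-(k-2)\sum_{|J|=1}q(v_J),\\
q(v_J)&=\tfrac12q(e_l+v_J)+\tfrac12q(e_l-v_J)-q(e_l).
\end{aligned}\tag{4}
$$
Each of the last three columns has the identity in position $l$, so (3) applies to it.

**Algorithm 1: QUAD$(B,v)$, which returns $v^TB^{-1}v$.**

1. If $k=2$, invert $B$ by TILE_SWEEP and return $v^TB^{-1}v$.
2. For every $J$ and every $y\in\{e_l,\ e_l+v_J,\ e_l-v_J\}$, in parallel, form $B'$ and $v'$ and compute $q(y)=\big(B_{ll}-\mathrm{QUAD}(B',v')\big)^{-1}$.
3. Return the linear combination (4).

For $t\ge3$, TILE_POLAR starts from the $t$ calls QUAD$(A,e_j)$. The matrices $B$, $v$ and $E$ of all calls are polynomials in the tiles of $A$. They can therefore be computed in advance, and quickly if their degrees are small.

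**Lemma 8.** *The indices $l(J)$ can be chosen, independently of the data, so that all these polynomials have degree at most $t^4$.*

*Proof.* Each call has $B=W^TAW$ and $v=W^Tg$ for polynomial matrices $W$ and $g$. Initially $W=I$ and $g=e_j$. A child call has $W'=WE$ and $g'=AWe_l$.

We maintain integers $d_i$ and $f$ such that column $i$ of $W$ has degree less than $d_i$ and $g$ has degree at most $f$. Initially $d_i=1$ and $f=0$. In a child, column $l$ disappears and only the columns in $J$ change. We may take
$$d_i'=d_i+d_l+f\quad(i\in J),\qquad f'=d_l.$$
So $S=\sum_id_i$ satisfies $S'\le S+d_l+2f$.

Choose $l\notin J$ with $d_l$ smallest, so that $d_l\le S/(k-2)$. Define $\sigma_t=t$ and $\sigma_{k-1}=\sigma_k(k+1)/(k-2)$. If $S\le\sigma_k$ and $f\le\sigma_k/(k-1)$, then
$$S'\le\sigma_k\Big(1+\frac3{k-2}\Big)=\sigma_{k-1},\qquad f'\le\frac{\sigma_{k-1}}{k-2}.$$
By induction, all $d_i$ and $f$ are at most $\sigma_2=t^2(t^2-1)/6$. The degrees of $B$, $v$ and $E$ are at most $2\sigma_2\le t^4$. ∎

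### 4.2. The critical path

*Proof of Theorem 2.* The lower bounds are case (F) of Proposition 4.

By Lemma 8, all matrices $B$, $v$ and $E$ are available at time $O(\log t)$. The calls with $k=2$ take constant additional time. Each of the other $t-2$ levels of the recursion consists of linear tasks and one round. Hence all tiles $q(y)$ are available at time $\kappa t+O(\log t)$.

To recover the inverse, note that in every call with $k\ge3$,
$$B^{-1}v=\sum_{|J|=1}\Big(B^{-1}(e_{l(J)}+v_J)-B^{-1}e_{l(J)}\Big).$$
Substitute the second identity of (3) and continue down the recursion. This expresses $A^{-1}e_j$ as a polynomial of degree $O(t^5)$ in the tiles of $A$, the tiles $q(y)$, and the tiles of the inverses computed at $k=2$. Evaluating it takes time $O(\log t)$. Every tile inverted in a round is SPD, so the algorithm is always valid.

For the factorization, invert all leading principal tile submatrices of $A$ in parallel. For $i\ge j$ and $P=\{1,\dots,j-1\}$, compute
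$$S_{ij}=A_{ij}-A_{iP}A_{PP}^{-1}A_{Pj}.$$
Then $L_{jj}=\mathrm{chol}(S_{jj})$ and $L_{ij}=S_{ij}L_{jj}^{-T}$. These steps add constant time. ∎

## 5. Analysis of inversion by interpolation - TILE_INTERP

TILE_POLAR has more than exponentially many tasks. The next algorithm shows that the shorter critical path does not depend on this.

**Theorem 9.** *With the weights of Theorem 2, there is an inversion algorithm with $O(t^3\log t)$ tasks and critical path $\kappa t+O(\log t)$, whose scalar factors depend on real parameters $\delta_1,\dots,\delta_t$. For every $b$ and every SPD matrix $A$, it is valid for almost all parameters. With $\delta_i=i$, it is valid for every $b$ at all SPD matrices outside an algebraic set that does not contain the identity.*

In particular it is locally valid, so Proposition 4 applies to it.

We start from the block Krylov reduction of Eberly et al. [13]. We then use a matrix form of the continued fraction interpolation of Thiele and Nevanlinna. Advancing by additions and inversions alone is an idea found in Wynn's matrix $\varepsilon$-algorithm [14], which spends two inversions per degree. The recursion below spends one.

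Let $M$ be SPD with $d\times d$ tiles and let $V$ be a column of $d$ tiles. Call $(M,V)$ a *regular pair of order $d$* if $[V,MV,\dots,M^{d-1}V]$ is nonsingular. Its *function* is $F(z)=V^T(zI+M)^{-1}V$. This function is SPD for $z>0$, has only negative poles, and equals $V^TV/z+O(z^{-2})$ at infinity, with $V^TV$ nonsingular.

**Lemma 10.** *Let $F$ be the function of a regular pair of order $d\ge2$. Let $\Lambda$ be the matrix polynomial of degree at most one that interpolates $F^{-1}$ at distinct points $a,a'>0$. Then*
$$F(z)^{-1}=\Lambda(z)-(z-a)(z-a')F_+(z),$$
*where $F_+$ is the function of a regular pair of order $d-1$.*

*Proof.* After an orthogonal change of basis,
$$V=\begin{bmatrix}R\\0\end{bmatrix},\qquad M=\begin{bmatrix}M_0&W^T\\W&M'\end{bmatrix},$$
with $R$ a nonsingular tile. Then
$$F(z)^{-1}=R^{-1}\big(zI+M_0-W^T(zI+M')^{-1}W\big)R^{-T}.$$
The columns of the lower part of $M^jV$ lie in the span of the columns of $W,\dots,M'^{\,j-1}W$. Hence $(M',W)$ is regular of order $d-1$.

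The error of linear interpolation of $1/(z+\lambda)$ at $a$ and $a'$ is
$$\frac{(z-a)(z-a')}{(a+\lambda)(a'+\lambda)(z+\lambda)}.$$
So the identity holds with the function of $(M',V_+)$, where
$$V_+=\big((aI+M')(a'I+M')\big)^{-1/2}\,WR^{-T}.$$
This pair is regular because the outer factors are nonsingular and the left one commutes with $M'$. ∎

Let $D=\mathrm{diag}(\delta_1I,\dots,\delta_tI)$ and $M=DAD$, and let $U$ be the column of $t$ identity tiles. By [13, Theorem 2.1], $\det[U,MU,\dots,M^{t-1}U]$ is a nonzero polynomial in the $\delta_i$ whenever the leading principal minors of $A$ of orders $b,2b,\dots,tb$ are nonzero. This holds for every SPD matrix. For $A=I$ and $\delta_i=i$, the determinant is a power of a nonzero Vandermonde determinant. The validity claims of Theorem 9 will therefore follow if the algorithm is valid whenever $D$ is nonsingular and $(M,U)$ is regular. We assume this from now on.

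Fix $1\le k\le t-1$, and put
$$\pi_j(z)=(z-2j-1)(z-2j-2),\qquad\omega=\pi_0\cdots\pi_{k-1}.$$
The matrix $\omega(-M)=\prod_{i=1}^{2k}(M+iI)$ is SPD. Therefore
$$F_0(z)=U^TM\,\omega(-M)\,(zI+M)^{-1}U$$
is the function of the regular pair $\big(M,(M\omega(-M))^{1/2}U\big)$. Its values at $1,\dots,2k$ require no inversion:
$$F_0(i)=U^TM\prod_{i'\le2k,\ i'\ne i}(M+i'I)\;U.\tag{5}$$
For $0\le j<k$, Lemma 10 at the points $2j+1$ and $2j+2$ defines $\Lambda_j$ and $F_{j+1}$ such that
$$F_j^{-1}=\Lambda_j-\pi_jF_{j+1}.\tag{6}$$

**Algorithm 2: TILE_INTERP.** Steps 2 and 3 are run separately for each $k=1,\dots,t-1$, in parallel.

1. Compute $M^cU$ and $U^TM^cU$ for $c\le2t$.
2. Form the tiles (5). For $j=0,\dots,k-1$, invert the tiles $F_j(i)$, $2j<i\le2k$, in one round. Then obtain $\Lambda_j$ and the tiles $F_{j+1}(i)$, $2j+2<i\le 2k$, from (6) by linear tasks.
3. With $P_0=I$, $P_1=\Lambda_0$ and $P_{j+1}=P_j\Lambda_j-\pi_{j-1}P_{j-1}$, compute $P_k(z)=\sum_{c=0}^kP_{k,c}z^c$. Set $Z_k=\sum_c(-M)^cUP_{k,c}$.
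4. With $Z_0=U$, return $\sum_{k=0}^{t-1}DZ_k\,(Z_k^TMZ_k)^{-1}Z_k^TD$.

*Proof of Theorem 9.* The tiles inverted in Step 2 are SPD by Lemma 10.

Fix $k$ and put $R_j=\pi_0\cdots\pi_{j-1}\,F_0\cdots F_j$. Equation (6) gives $F_j\Lambda_j-I=\pi_jF_jF_{j+1}$. Hence
$$R_0=F_0,\qquad R_1=F_0\Lambda_0-I,\qquad R_{j+1}=R_j\Lambda_j-\pi_{j-1}R_{j-1}.$$
By induction, $R_j-F_0P_j$ is a polynomial in $z$.

Let $G(z)=U^TM(zI+M)^{-1}U$. The difference $F_0-\omega G$ is a polynomial, because $z+\lambda$ divides $\omega(-\lambda)-\omega(z)$. It follows that $\omega\,(GP_k-F_0\cdots F_k)$ is a polynomial. The expression in parentheses has no pole at the roots of $\omega$, which are positive. So it is itself a polynomial.

At infinity, the coefficients of $z^{-1},\dots,z^{-k}$ in $GP_k$ therefore vanish, and the coefficient of $z^{-k-1}$ is nonsingular. Expanding $G$ shows that the coefficient of $z^{-i-1}$ is $(-1)^i(M^iU)^TMZ_k$. Thus $Z_k$ has full column rank and is $M$-orthogonal to $U,\dots,M^{k-1}U$, hence to $Z_0,\dots,Z_{k-1}$.

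For the square matrix $Z=[Z_0,\dots,Z_{t-1}]$, the product $Z^TMZ$ is consequently SPD and tile diagonal. Step 4 returns $DZ(Z^TMZ)^{-1}Z^TD=DM^{-1}D=A^{-1}$.

We now count. By repeated squaring, Step 1 takes $O(t^3\log t)$ tasks and time $O(\log t)$. For each $k$, Step 2 takes $O(k^2)$ tasks and $k$ rounds. The recurrence of Step 3 is a product of $k$ matrices of $2\times2$ tiles, with entries of degree at most two in $z$. A binary tree of classical polynomial products evaluates it with $O(k^2)$ tasks in time $O(\log t)$. The remaining operations take $O(t^3)$ tasks in total, with one round and a constant number of layers of GEMMs. Every path thus has at most $t$ rounds and $O(\log t)$ additional weight. ∎

The gain over $9t$ survives if linear tasks are charged one unit, as copies are in [3]. Each $F_{j+1}(i)$ is a combination of three tiles, so a step costs $3+2$ units. Summing elsewhere along binary trees, TILE_INTERP then has a flops-based critical path of $5t+O(\log^2t)$.

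## 6. Application to a limited number of cores. Reaching the bound on performance.

The performance bound of [3] rests on the fact that an algorithm of total weight $\mathcal W$ needs time at least $\mathcal W/p$ and at least its critical path. Classical inversion has $\mathcal W=3t^3$, and Proposition 4 shows that no critical path is shorter than $3t$. We now attain both terms asymptotically.

We use the algorithms above only on the pivot blocks of a blocked sweep with look-ahead. Confining a shallow but costly inversion to small blocks is also the approach of [15].

*Proof of Theorem 3.* Let $\nu(w)$ be the number of tasks of TILE_POLAR on $w\times w$ tiles. Let $w=w(t)$ tend to infinity slowly enough that $w\le t^{1/2}$ and $\nu(w)\le t^{3/2}$. After padding $A$ with an identity matrix, we may assume that $w$ divides $t$. This changes $t$ by a factor $1+O(t^{-1/2})$.

Apply (2) to $t/w$ consecutive sets $P$ of $w$ indices, inverting each $G_{PP}$ by TILE_POLAR. Compute each tile product into its own buffer and add the results by linear tasks. One stage then consists of:

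- a pivot inversion, of critical path $3w+O(\log w)$;
- at most $tw^2$ independent GEMMs for $W$;
- at most $wt(t+1)/2$ independent GEMMs for the lower half of $G_{QQ}$.

The critical path is $O(t)$, and the total weight is
$$3t^3+O\big(t^2w+t\,\nu(w)/w\big)=3t^3+O(t^{5/2}).$$

Suppose first that $p\le t^{7/4}$. A list schedule takes at most the total weight divided by $p$, plus the critical path [16]. Since $t\le t^{-1/4}\,t^3/p$, this is $(1+O(t^{-1/4}))\,3t^3/p$.

Suppose now that $p>t^{7/4}$. Invert the first pivot, in time $O(w)$. In each stage, first use all cores to compute $W$ and then to update the next pivot block. This takes time $O(1+tw^2/p)$. Next, let $\nu(w)$ cores invert that block while the other cores finish the update. The stage takes at most
$$\max\Big(3w,\ \frac{3wt(t+1)}{p-t^{3/2}}\Big)+O\Big(\log w+\frac{tw^2}{p}\Big).$$
Here $t^{3/2}/p<t^{-1/4}$ and $w/t\le t^{-1/2}$. Summing over the $t/w$ stages proves the theorem, with
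$$\eta_t=O\Big(\frac{\log w}{w}+t^{-1/4}\Big).\qquad∎$$

With TILE_POLAR, $\eta_t$ tends to zero very slowly. With TILE_INTERP we may take $w=\lfloor t^{1/3}\rfloor$, which gives $\eta_t=O(t^{-1/4})$. The pivot blocks are Schur complements of $A$ and do not depend on the parameters. So for every SPD input, this version is valid for almost all parameters.

For every $p$, these schedules are asymptotically optimal among locally valid algorithms of total weight at least $(1-o(1))\,3t^3$. For $p\ge t^2$, they are asymptotically at least three times faster than any schedule of any inversion variant in [3].

## 7. Conclusion

Ranking variants by their critical path leads to a minimization problem over all tiled algorithms. We have solved it for the Cholesky factorization and for SPD inversion, exactly in tasks and up to a logarithmic term in flops.

The two metrics give different verdicts on the known variants. In tasks, the standard factorization is optimal and the best inversion of [3] is within two of optimal. In flops, the best known variants are asymptotically three times too long. The optimal leading term is compatible with the classical flop count and with asymptotically optimal scheduling on any number of cores.

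The lower bounds concern exact algorithms that operate on whole tiles. They do not apply to iterative approximations or to algorithms that split tiles. The algorithms of Sections 4 and 5 have not been implemented, and we expect them to be sensitive to rounding errors, since they take differences of polynomials of high degree. Whether a numerically stable algorithm can reach $3t+o(t)$ in flops remains open, as does the need for the logarithmic term.
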